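# Undecidability of secure state estimation over Markov wireless channels without feedback or keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports on an unstable linear plant to a user while an eavesdropper listens. Each link is a finite-state Markov channel (FSMC), and there is neither feedback nor a shared key. Secrecy means that the mean square error (MSE) stays bounded for the user and diverges for the eavesdropper. We prove that no algorithm decides, from rational channel parameters, whether secrecy is attainable. This holds for every fixed unstable detectable plant, and for every class of mechanisms between periodic withholding of local estimates and arbitrary causal randomized coding. The problem remains undecidable with a bounded number of modes, both for a fixed lossy memoryless user link that is good enough to track the plant, and for two reversible links with positive transition matrices. Positivity of the secrecy capacity of FSMC erasure wiretap channels is undecidable as well. For withholding mechanisms we also derive an exact criterion, which is an infinite family of spectral inequalities. An example shows that a published criterion based on average reception probabilities is neither necessary nor sufficient.

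## I. Introduction

Packets sent in a wireless networked control system can be overheard, and an intruder who collects enough of them can track the plant. When the plant is unstable, its dynamics offer a defense, because whatever the intruder misses is amplified over time. Several designs exploit this with the help of acknowledgments [3], [4] or of randomness shared in advance [5]. A nonstochastic version of the problem is treated in [6].

Tsiamis, Gatsis and Pappas [2] use neither resource. Their sensor withholds each measurement at random, which gives secrecy over memoryless links exactly when the user has the larger reception probability. They leave more general channels open, and ask whether their condition is necessary for general mechanisms. Impicciatore, Tsiamis, Zacchia Lun, D'Innocenzo and Pappas [1] move to FSMCs, the standard model of bursty losses, and state that comparing average reception probabilities still settles the matter. Both papers seek a test that reads two channel models and tells whether secrecy is possible. We show that for FSMCs there is no such test.

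Stochastic orders are known to give sufficient conditions for one fading channel to be a degraded version of another [8]. Domination of a Bernoulli process has been characterized for special classes of processes [9], [10].

The closest negative results are the undecidability of boundedness of matrix products [11] and of the big-O problem for weighted automata [12]; see also [13]. The capacity of finite-state channels is uncomputable [14], by a construction in which the input steers a state with long memory. In these problems a controller chooses among freely designed matrices. Our sensor has no influence on the channel state, which forgets its past geometrically fast. Our negative instances must also defeat every code, and not only every schedule.

### A. Paper contribution

Theorem 1 constructs pairs of links for which one of two opposite statements holds. Either a periodic schedule keeps the user MSE bounded and makes the eavesdropper MSE grow exponentially, or the eavesdropper is at least as accurate as the user under every mechanism. No algorithm tells which. We give two constructions. In the first, the user link is fixed in advance. In the second, both links are reversible.

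Theorem 2 gives the exact condition for secrecy by withholding, assuming that the user can track the plant when nothing is withheld. Section VI corrects [1, Thm. 1].

We borrow the quadratic encoding of the Post correspondence problem (PCP) due to Bertoni and Claus (see [16]), Turakainen's way of making matrices positive [17], and Mihailova's fiber product (see [18]). Amplifying a witness by repetition appears in [11], [12]. Our additions are an encoding for which a single schedule witnesses the failure of stochastic domination, and a realization of such an encoding by symmetric matrices.

### B. Notation and preliminaries

We write $\rho(\cdot)$ for the spectral radius and $\mathbf 1$ for the all-ones column. Between matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order. The relation $f\asymp g$ means $cg\le f\le Cg$ with positive constants independent of the argument.

A word $\omega$ has length $|\omega|$ and reversal $\omega^{\rm rev}$. A *factor* is a subword of consecutive letters. For a binary word, $\bar\omega$ is its complement and $|\omega|_1$ is its number of ones. We set $\chi(1)=1$ and $\chi(0)=-1$.

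A law on binary words *dominates* another if it gives at least as large a mean to every coordinatewise increasing function. By Strassen's theorem [19], this is equivalent to the existence of a coordinatewise ordered coupling.

### C. Paper organization

Sections II and III set up the model and the secrecy notion. Section IV contains the undecidability theorem, Section V the criterion for withholding, and Section VI the example. The appendix holds the remaining proofs, including the reversible construction.

## II. Problem formulation

The plant is
$$x(k+1)=Ax(k)+w(k),\qquad y(k)=Lx(k)+v(k).$$
The vectors $x(0),w(k),v(k)$ are independent, centered and Gaussian, with covariances $\Sigma_0,Q,R\succ0$.

**Assumption 1.** The pair $(A,L)$ is detectable and $a\triangleq\rho(A)^2>1$.

Fix a linear function $z(k)$ of $y(0),\dots,y(k)$ with $\sup_k\mathbb E\|x(k)-z(k)\|^2<\infty$, such as the output of a stable observer. If $L$ has full column rank, we take $z(k)=L^\dagger y(k)$.

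### A. Secrecy mechanism

A *mechanism* is any measurable rule that produces a packet $\hat y(k)$ from $y(0),\dots,y(k)$ and private randomness. The packet size is unrestricted, and a packet may be the silence symbol $\bot$. The rule is public.

A *withholding mechanism* sends $z(k)$ if $\nu(k)=1$ and $\bot$ if $\nu(k)=0$, where $\nu$ is any binary process independent of the plant. It is a *frame mechanism* if $\nu$ is a concatenation of i.i.d. words of a common length $T$. It is a *periodic schedule* if that word is deterministic. The coin-tossing rule of [1], [2] is the case $T=1$, with $\mathbb P(\nu(k)=1)=\lambda$.

### B. Wireless link

The index $i\in\{u,e\}$ denotes the user or the eavesdropper. The mode $\eta_i(k)$ of link $i$ is an irreducible aperiodic finite Markov chain, with transition probability matrix (TPM) $P_i$ and stationary row vector $\pi_i$. Given the modes, the arrival indicators $\xi_i(k)$ are independent, and $\xi_i(k)=1$ with probability $\gamma_{i,\eta_i(k)}$.

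Agent $i$ obtains $\hat y_i(k)=\hat y(k)$ if $\xi_i(k)=1$, and $\bot$ otherwise. Its information is
$$\mathcal F_i(k)=\{\hat y_i(t),\eta_i(t):t\le k\}.$$
A link is *rational* if $P_i$ and all $\gamma_{i,m}$ are rational.

### C. Probabilistic framework

The links are independent of each other, of the plant and of the sensor's randomness. They start in steady state. Another positive initial law would change the errors below only by bounded factors.

Put $\psi_i=\sum_m\pi_{i,m}\gamma_{i,m}$ and $D_i=\operatorname{diag}(1-\gamma_{i,m})$. For a binary word $\sigma=\sigma_1\cdots\sigma_n$, whose ones mark transmissions, define
$$M_i(\sigma)=D_i^{\sigma_1}P_i\cdots D_i^{\sigma_n}P_i,\qquad f_i(\sigma)=\pi_iM_i(\sigma)\mathbf 1,\qquad r_i(\sigma)=\rho(M_i(\sigma)).$$
An arrival word $\omega$ *misses* $\sigma$ if it has the same length and $\omega\le\bar\sigma$. Thus $f_i(\sigma)$ is the probability that the arrivals of agent $i$ miss $\sigma$.

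There are $j_0\ge1$ and $c_0,C_0>0$ with $c_0\mathbf 1\pi_i\le P_i^j\le C_0\mathbf 1\pi_i$ for both links and all $j\ge j_0$. Hence every nonnegative matrix $M$ satisfies
$$c_0\,\pi_iM\mathbf 1\le\rho(MP_i^j)\le C_0\,\pi_iM\mathbf 1,\qquad j\ge j_0.\tag{1}$$

## III. Optimal mean square expected secrecy

Both agents use the optimal predictor, whose MSE is
$$J_i(k)=\mathbb E\big\|x(k)-\mathbb E[x(k)\mid\mathcal F_i(k-1)]\big\|^2.$$

**Definition 1.** A mechanism achieves *secrecy* if $\sup_kJ_u(k)<\infty$ and $J_e(k)\to\infty$.

**Proposition 1.** *Under Assumption 1, every withholding mechanism satisfies*
$$J_i(k)\asymp\sum_{j=0}^k\|A^j\|^2\,\mathbb E f_i\big(\nu(k-j)\cdots\nu(k-1)\big).\tag{2}$$
*For a frame mechanism with random word $\sigma$, let $\bar M_i=\mathbb EM_i(\sigma)$. Then $J_i$ is bounded if $a^T\rho(\bar M_i)<1$, and tends to infinity otherwise. It grows exponentially if $a^T\rho(\bar M_i)>1$.*

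*Proof.* Deferred to the appendix. For a sensor that always transmits, this is the stability test of [7]. ∎

**Remark 1.** If $L$ has full column rank, (2) also holds when $y(k)$ itself is sent. Its upper bound is then attained by the Markov jump filter of [1] with the constant gain $-L^\dagger$. So (2) holds for the optimal jump filter too, and for withholding, Definition 1 agrees with the notion of [1].

**Assumption 2.** We have $a\,\rho(D_uP_u)<1$. Equivalently, $J_u$ is bounded when nothing is withheld.

**Definition 2.** A pair of links is *schedulable* if some periodic schedule achieves secrecy with $J_e$ growing exponentially. It is *exposed* if, for every $k$, a randomized map converts $\mathcal F_e(k)$ into data that have the law of $\mathcal F_u(k)$, whatever packets are sent.

In an exposed pair, the eavesdropper can apply the user's estimator to the converted data. Then $J_e(k)\le J_u(k)$ for every mechanism and every $k$.

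## IV. Main result

**Theorem 1.** *Fix a plant satisfying Assumption 1. In each of the following settings there is a computable family of pairs of rational links satisfying Assumption 2, such that every pair is either schedulable or exposed, and no algorithm determines which.*

*(A) The user link is any fixed rational link that satisfies Assumption 2 and has $N$ modes, all with $0<\gamma_{u,m}<1$. The eavesdropper link has $132N$ modes.*

*(B) Both links have reversible TPMs with positive entries, reception probabilities in $\{0,1\}$, and a number of modes that depends only on the plant.*

**Remark 2.** It follows that attainability of secrecy is undecidable within every class of mechanisms that contains the periodic schedules. Setting (A) includes a memoryless user, for which $N=1$. The theorem does not apply to the one-parameter class $T=1$, for which Proposition 1 gives an explicit test.

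*Proof.* Part (B) follows from Lemmas 2 and 3 in the appendix. We prove (A).

**Step 1: encoding the PCP.** Let $(\mathsf p_t,\mathsf q_t)$, $t=1,\dots,5$, be pairs of words over $\{1,2\}$. A *solution* is a nonempty word $\mathbf t=t_1\cdots t_n$ with $\mathsf p_{t_1}\cdots\mathsf p_{t_n}=\mathsf q_{t_1}\cdots\mathsf q_{t_n}$. Existence of a solution is undecidable [15].

For any $\mathbf t$, let $X,Y$ be the base-three values of the two concatenations. Let $o=1$ if $\mathbf t$ is empty, and $o=0$ otherwise. Define
$$F(\mathbf t)=2(X-Y)^2-1+o.$$
Then $F=-1$ on solutions, $F=0$ on the empty word, and $F\ge1$ elsewhere. Appending a letter acts linearly on $(1,X,Y,X^2,XY,Y^2,o)$. Therefore $F(\mathbf t)=F_{\rm in}F_{t_1}\cdots F_{t_n}F_{\rm out}$, with an integer row, integer matrices and an integer column of dimension seven.

Encode $\mathbf t$ as the binary word
$$\operatorname{enc}(\mathbf t)=11\,(0^{t_1+3}1)\cdots(0^{t_n+3}1)\,1.$$
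The distances between its consecutive ones are $1,t_1+4,\dots,t_n+4,1$.

Define matrices $N_0,N_1$ of order $66$. They have three scalar coordinates, called hub, entry and exit, and nine blocks of size seven, numbered $0,\dots,8$. Their nonzero blocks are as follows.

| Matrix | Row → column | Weight |
|---|---|---|
| $N_1$ | hub → entry | $1$ |
| $N_1$ | entry → block $0$ | $F_{\rm in}$ |
| $N_0$ | block $j$ → block $j+1$, for $0\le j\le7$ | $I$ |
| $N_1$ | block $t+3$ → block $0$, for $1\le t\le5$ | $F_t$ |
| $N_1$ | block $0$ → exit | $F_{\rm out}$ |
| $N_\beta$, $\beta\in\{0,1\}$ | exit → hub | $\chi(\beta)$ |

An excursion from the hub back to the hub reads a word $\operatorname{enc}(\mathbf t)\beta$ and has weight $\chi(\beta)F(\mathbf t)$.

**Step 2: an auxiliary process.** Fix a rational $\kappa$ with $0<\kappa\le\min_m\gamma_{u,m}$. Let $\mathbf e$ be the hub's unit vector, and put
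$$\Theta_1=\kappa\,\mathbf e\mathbf e^\top+\varepsilon N_1,\qquad\Theta_0=(1-\kappa)\mathbf e\mathbf e^\top+\varepsilon N_0.$$
The two weights entering the hub cancel, so $(\Theta_0+\Theta_1)\mathbf e=\mathbf e$.

Choose a rational matrix $\Xi$ whose hub column is $\mathbf 1$ and whose other columns form a basis of $\mathbf 1^\perp$. Then $\Xi\mathbf e\mathbf e^\top\Xi^{-1}=\mathbf 1\mathbf 1^\top/66$. We can therefore compute a rational $\varepsilon>0$ for which both matrices $\tilde\Theta_\beta=\Xi\Theta_\beta\Xi^{-1}$ are positive. Their sum is stochastic.

Consider the chain on the $132$ pairs $(\beta,j)$ that moves to $(\beta',j')$ with probability $\tilde\Theta_{\beta'}(j,j')$. Let $s(k)$ be its first coordinate in steady state. If $j$ starts uniformly instead, the subsequent letters have the law
$$\mu(\omega)=\mathbf e^\top\Theta_{\omega_1}\cdots\Theta_{\omega_n}\mathbf e.$$
The law of $s$ is within constant factors of $\mu$, and it is the limit of the time shifts of $\mu$. Splitting paths at their previous visit to the hub gives
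$$\mu(\omega1)-\kappa\mu(\omega)=(1-\kappa)\mu(\omega)-\mu(\omega0)=\sum_{\omega=\zeta\operatorname{enc}(\mathbf t)}\varepsilon^{|\operatorname{enc}(\mathbf t)|+1}F(\mathbf t)\,\mu(\zeta).\tag{3}$$

The eavesdropper's mode consists of this auxiliary chain and an independent copy $\eta$ of the user's chain. Its loss probability is
$$(1-s)\,\frac{1-\gamma_{u,\eta}}{1-\kappa}.$$
This defines a rational, irreducible and aperiodic link with $132N$ modes. Writing $\mu[\sigma]$ for the mass of the words that miss $\sigma$, we have
$$f_e(\sigma)\asymp f_u(\sigma)\,\mu[\sigma]\,(1-\kappa)^{-|\sigma|_1}.\tag{4}$$

**Step 3: without a solution, the pair is exposed.** Here $F\ge0$, so (3) gives $\mu(\omega1)\ge\kappa\mu(\omega)$. This inequality survives shifts and limits. Hence $s(k)=1$ with conditional probability at least $\kappa$, given any finite past. Sequential coupling yields an i.i.d. Bernoulli($\kappa$) process $s^\circ\le s$.

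The eavesdropper knows $s$ and draws $s^\circ$ from this coupling. Whenever $s=1$ and $s^\circ=0$, it replaces its packet by $\bot$ with probability $(1-\gamma_{u,\eta})/(1-\kappa)$. Given $(\eta,s,s^\circ)$, the slots are now lost independently, with probability $(1-s^\circ)(1-\gamma_{u,\eta})/(1-\kappa)$. Given $\eta$ alone, they are therefore lost independently with probability $1-\gamma_{u,\eta}$. Together with $\eta$, these data have the user's law.

**Step 4: with a solution $\mathbf t^*$, the pair is schedulable.** Let $\sigma_*=\overline{\operatorname{enc}(\mathbf t^*)}\,1^9$ and $\sigma=\sigma_*^n1^l$.

Suppose that a word $\operatorname{enc}(\mathbf t)$, with $\mathbf t$ nonempty, misses a factor of $\sigma$. Its ones then lie on zeros of $\sigma$. Consecutive ones are at distance at most nine, whereas zeros in different copies of $\sigma_*$ are at distance at least ten. So the factor lies in one copy.

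That copy has only two pairs of adjacent zeros, and these must carry the two ends of $\operatorname{enc}(\mathbf t)$. Every interior distance of $\operatorname{enc}(\mathbf t)$ is thus a sum of consecutive interior distances of $\operatorname{enc}(\mathbf t^*)$. All these distances lie in $\{5,\dots,9\}$, so each sum has one term. Hence $\mathbf t=\mathbf t^*$, placed at the start of the copy.

Now compute $\mu[\sigma]$ letter by letter. Appending $0$ changes nothing. By (3), appending $1$ multiplies the value by $1-\kappa$, except immediately after a copy of $\overline{\operatorname{enc}(\mathbf t^*)}$. There the term $\varepsilon^{|\operatorname{enc}(\mathbf t^*)|+1}\mu[\sigma_*^m]$ is added, where $m$ counts the earlier copies. Consequently, for a constant $\delta>0$,
$$\mu[\sigma]=(1-\kappa)^{|\sigma|_1}(1+\delta)^n.\tag{5}$$
By (4), the ratio $f_e(\sigma_*^n1^l)/f_u(\sigma_*^n1^l)$ tends to infinity with $n$, uniformly in $l$. Lemma 1 in the appendix then shows that the pair is schedulable. ∎

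**Corollary 1.**

*(i) In either setting of Theorem 1, no computable function of the links bounds, on all schedulable pairs, the shortest period that achieves secrecy.*

*(ii) Fix a rational $\kappa\in(0,1)$. It is undecidable whether a binary function of a stationary $132$-state chain with a positive rational TPM dominates the Bernoulli($\kappa$) process.*

*(iii) In either setting of Theorem 1, let each packet be one bit. It is undecidable whether the resulting erasure wiretap channel has positive secrecy capacity, where secrecy means a vanishing leakage rate.*

*Proof.* (i) Given such a bound, test the algebraic inequality $r_e(\sigma)>r_u(\sigma)$ on all words up to that length. A period that achieves secrecy passes the test, by Proposition 1. In an exposed pair no word passes, by Theorem 2 below. This contradicts Theorem 1.

(ii) The construction of $s$ works for any rational $\kappa\in(0,1)$. Without a solution, Step 3 gives domination. With a solution, (5) shows that for large $n$ the decreasing event of missing $\sigma_*^n$ is more likely under $s$ than under the Bernoulli law.

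(iii) In an exposed pair the eavesdropper can decode whatever the user can, so the secrecy capacity is zero.

In a schedulable pair, (2) gives a word $\sigma$ with $f_e(\sigma)>f_u(\sigma)$. In each frame of length $|\sigma|$, repeat a fresh uniform bit on the slots marked by $\sigma$, and send $0$ elsewhere. The information density at agent $i$ is the number of frames in which a marked slot arrives. By the ergodic theorem, its value per slot converges to $(1-f_i(\sigma))/|\sigma|$. By the general wiretap coding theorem [20], every rate below the difference of the two limits is achievable. This difference is positive. ∎

## V. Eavesdropper characterization

The eavesdroppers that withholding can defeat still have an exact description. Once Assumption 2 holds, it does not involve the plant.

**Theorem 2.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) Some withholding mechanism achieves secrecy.*

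*(b) No constant $C$ satisfies $f_e(\sigma)\le Cf_u(\sigma)$ for all $\sigma$.*

*(c) Some word $\sigma$ satisfies $r_e(\sigma)>r_u(\sigma)$.*

*(d) A frame mechanism with at most two words achieves secrecy, with $J_e$ growing exponentially.*

*The inequality $\psi_u>\psi_e$ implies these statements.*

*Proof.* Deferred to the appendix. ∎

For rational links, a search for a word in (c) terminates exactly when withholding can succeed. The next result gives cases in which the search can be restricted or stopped early.

**Proposition 2.**

*(i) If $D_u$ has rank at most one and $P_e$ is reversible, it suffices in (c) to test the words $10^j$, $j\ge0$. If moreover the user has a single mode, it suffices to test $1$ and $10$.*

*(ii) Let both TPMs be positive and $D_u,D_e\ne0$. Choose $c_0,C_0$ for $j_0=1$, and put $\Delta=\sup_{|\sigma|\ge1}|\sigma|^{-1}\log\big(r_e(\sigma)/r_u(\sigma)\big)$. Then for every $n\ge1$,*
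$$\Big|\Delta-\frac1n\log\max_{|\sigma|=n}\frac{f_e(\sigma)}{f_u(\sigma)}\Big|\le\frac1n\log\frac{C_0}{c_0}.$$

*Proof.* Deferred to the appendix. ∎

**Remark 3.** In case (ii), the margin $\Delta\ge0$ can be computed to any accuracy. By Theorem 1(B), whether it is zero cannot be decided. The hard instances therefore include arbitrarily small positive margins.

## VI. Example

Take the scalar plant $A=2$, $L=1$, to which Remark 1 applies. Link I has reception probability $0.97$ in every mode. Link B is bursty:
$$P_{\rm B}=\begin{bmatrix}0.99&0.01\\0.8&0.2\end{bmatrix},\qquad\gamma_{\rm B}=(1,0),\qquad\psi_{\rm B}=\frac{80}{81}>0.97.$$

Use the coin-tossing mechanism with parameter $\lambda$. By Proposition 1, the MSE over link I is bounded exactly when $1-0.97\lambda<1/4$, that is, when $\lambda>75/97\approx0.773$.

Over link B we have $\bar M=\operatorname{diag}(1-\lambda,1)P_{\rm B}$. Since $\bar M_{22}<1/4$, the condition $\rho(\bar M)<1/4$ is equivalent to
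$$\det\big(\tfrac14I-\bar M\big)=0.0125-0.0575(1-\lambda)>0,$$
that is, to $\lambda>18/23\approx0.783$.

- If the user has link B and the eavesdropper has link I, then $\psi_u>\psi_e$, but no $\lambda$ achieves secrecy.
- If the links are exchanged, then $\psi_u<\psi_e$, but every $\lambda\in(75/97,\,18/23]$ achieves secrecy.

Assumption 2 holds in both cases, so both directions of [1, Thm. 1] fail. The proof there uses one critical value for both agents, whereas the critical value depends on the link.

With longer frames, both assignments can be secured. Indeed, $r_{\rm B}(100)=0.01912<0.03=r_{\rm I}(100)$, while $r_{\rm B}(1)=0.2>0.03=r_{\rm I}(1)$.

## VII. Conclusion

Without feedback or keys, secrecy over general FSMCs has no decidable necessary and sufficient condition, whether the sensor is limited to periodic schedules or may use any code. Positivity, reversibility and a bounded number of modes do not remove the obstruction. Our constructions do not cover two-mode links or birth–death chains, and we leave decidability for those classes open.

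## Appendix

### Proof of Proposition 1

Let $\tau\le k$ count the consecutive slots just before time $k$ in which agent $i$ receives nothing. The expectation in (2) is $\mathbb P(\tau\ge j)$.

Write $w(-1)=x(0)$, so that $x(k)=\sum_{j=0}^kA^jw(k-1-j)$. Given $\nu$ and the link, the terms with $j\le\tau$ are independent of the received data and of the other terms. Every predictor therefore has conditional MSE at least $c\sum_{j\le\tau}\|A^j\|^2$. The predictor $A^{\tau+1}z(k-\tau-1)$, with $z(-1)=0$, has conditional MSE at most $C\sum_{j\le\tau}\|A^j\|^2$. Averaging proves (2).

For a frame mechanism, $n$ consecutive frames are missed with probability $\pi_i\bar M_i^n\mathbf 1$. This lies between $(\min_m\pi_{i,m})\rho(\bar M_i)^n$ and $\|\bar M_i^n\|_\infty$. A window of $j$ slots contains at least $j/T-2$ full frames and is covered by at most $j/T+2$ frames.

If $a^T\rho(\bar M_i)<1$, Gelfand's formula shows that the terms of (2) decay geometrically, uniformly in $k$. Otherwise, $\|A^j\|^2\ge a^j$ bounds them below by a positive multiple of $(a^T\rho(\bar M_i))^{j/T}$. ∎

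### Proof of Theorem 2

If $f_e\le Cf_u$, then (2) bounds $J_e$ by a multiple of $J_u$. Also $r_e\le r_u$, because $f_i(\sigma^n)^{1/n}\to r_i(\sigma)$. Thus each of (a) and (c) implies (b). Clearly (d) implies (a).

Assume (b), and choose $\sigma$ with $c_0f_e(\sigma)>8C_0f_u(\sigma)$. By (1), the word $\sigma0^{j_0}$ satisfies (c). By Assumptions 1 and 2, there is $T\ge|\sigma|+j_0$ with
$$\lambda\triangleq\frac2{c_0a^Tf_e(\sigma)}\le1,\qquad C_0a^Tf_u(1^{T-j_0})\le\frac14.$$
In each frame use $\sigma0^{T-|\sigma|}$ with probability $\lambda$, and $1^{T-j_0}0^{j_0}$ otherwise. Then (1) gives $a^T\rho(\bar M_e)\ge2$ and $a^T\rho(\bar M_u)\le1/2$. Proposition 1 yields (d).

Finally, $r_i(10^j)\to\rho(D_i\mathbf 1\pi_i)=1-\psi_i$. So $\psi_u>\psi_e$ implies (c). ∎

### Proof of Proposition 2

(i) A word without ones has $r_e=r_u=1$. Any other word is a cyclic shift of some $10^{j_1}\cdots10^{j_m}$. By the rank assumption, $r_u(\sigma)=\prod_tr_u(10^{j_t})$.

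The operators $D_e^{1/2}P_e^{j+1}D_e^{1/2}$ are self-adjoint in $L^2(\pi_e)$ and have norm $r_e(10^j)$. Hence $r_e(\sigma)\le\prod_tr_e(10^{j_t})$, which proves the first claim.

For a single-mode user, $r_u(10^j)$ does not depend on $j$. For $j\ge1$ we have $-P_e^2\preceq P_e^{j+1}\preceq P_e^2$ in $L^2(\pi_e)$, so $r_e(10^j)\le r_e(10)$.

(ii) For nonempty words $\sigma^{(1)},\dots,\sigma^{(m)}$, compare the last factor $P_i$ of each with $\mathbf 1\pi_i$. This gives
$$c_0^m\prod_tf_i(\sigma^{(t)})\le r_i(\sigma^{(1)}\cdots\sigma^{(m)})\le C_0^m\prod_tf_i(\sigma^{(t)}).$$
The case $m=1$ gives the lower bound on $\Delta$. For the upper bound, cut $\sigma^n$ into $|\sigma|$ words of length $n$. ∎

### From a large ratio to a periodic schedule

**Lemma 1.** *Let Assumptions 1 and 2 hold. Suppose that for every $C$ there is a word $\sigma$ with $f_e(\sigma1^l)\ge Cf_u(\sigma1^l)>0$ for all $l\ge0$. Then the pair is schedulable.*

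*Proof.* Take $C=2aC_0/c_0$. Since $f_u(\sigma1^l)\le f_u(1^l)$, Assumption 2 provides $l$ with $C_0a^{|\sigma|+l+j_0}f_u(\sigma1^l)<1$. Let $T$ be the largest integer with $C_0a^Tf_u(\sigma1^l)<1$.

Pad $\sigma1^l$ with zeros to length $T$, which adds at least $j_0$ zeros. By (1) and the maximality of $T$, the padded word has $a^Tr_u<1$ and $a^Tr_e\ge c_0C/(aC_0)=2$. Apply Proposition 1. ∎

### An undecidable sign problem for symmetric matrices

Take a finite set of vertices labeled $0$ or $1$, and let $\Pi_0,\Pi_1$ be the diagonal projections onto the two classes. Given a symmetric rational matrix $W$ and rational vectors $b,c$, we call
$$G_{bc}(\omega)=b^\top\Pi_{\omega_1}W\Pi_{\omega_2}\cdots W\Pi_{\omega_n}c,\qquad n=|\omega|\ge1,$$
a *graph series*.

Graph series are closed under rational linear combinations, by disjoint union. They are closed under products, by restricting Kronecker products to pairs of equally labeled vertices. The function $K^{|\omega|+1}$ is a graph series: use one vertex of each label, and set all entries of $W,b,c$ to $K$. For a common denominator $K$, multiplication by this function makes a series integer-valued without changing its zeros.

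Call a word *admissible* if it has the form
$$1^{l_0}\,0\,1^{l_1}\,0\cdots0\,1^{l_{n+1}},\qquad n\ge0,\quad l_0,l_{n+1}\ge3,\quad l_1,\dots,l_n\ge1.$$
Call it *rigid* if, in addition, $l_0=l_{n+1}=3$ and $l_1,\dots,l_n\in\{1,2\}$.

For a rigid word, the twos cut the sequence $l_1,\dots,l_n$ into possibly empty stretches of ones. Their lengths $(g_0,\dots,g_m)$ form the *index* of the word. Every nonempty finite sequence of nonnegative integers is an index, and reversing a word reverses its index.

**Lemma 2.** *There is a computable family of graph series $G$ on a fixed labeled vertex set, all vanishing outside the admissible words, such that each satisfies one of the following, and no algorithm determines which.*

*(α) $G(\omega)\ge0$ for all $\omega$.*

*(β) Some rigid word $\omega_*$ has $G(\omega_*)<0$ and $G(\omega_*^{\rm rev})<0$.*

*Proof.* Every rational $X\succ0$ can be written as $BB^\top$ with $B$ rational and rectangular. This follows from the $LDL^\top$ factorization and the four-square theorem, and we use it twice.

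**Step 1: a problem about positive definite matrices.** By the Novikov–Boone theorem, some finitely presented group has an undecidable word problem [18]. For each nontrivial generator, amalgamate this group with the dihedral group whose rotation subgroup is the cyclic group of that generator. The factors embed in an amalgam, and a rotation is a product of two involutions. We obtain a finitely presented group $\mathcal G$ with an undecidable word problem, generated by involutions $s_1,\dots,s_n$. Its relators can be taken to be the $s_j^2$ and finitely many positive words $\varrho$.

Add a generator $s_0$, and define $\hat{\mathcal G}$ by the relations
$$s_j^2=1,\qquad\varrho\,s_j\,\varrho^{\rm rev}=s_j\qquad(0\le j\le n,\ \text{all }\varrho).\tag{6}$$
These make every $\varrho$ central. Let $\mathsf w$ be a positive word in $s_1,\dots,s_n$. If $\mathsf w=1$ in $\mathcal G$, then $\mathsf w$ is central in $\hat{\mathcal G}$, so $\mathsf ws_0\mathsf w^{\rm rev}=s_0$ there. Conversely, this identity passes to the quotient $\mathcal G*\mathbb Z_2$, where it forces $\mathsf w=1$.

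By Sanov's theorem, $\Lambda=\left[\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right]$ and $\Lambda^\top$ generate a free group of rank two. Represent the letter $s_j$ by $\Lambda^{j+1}(\Lambda^\top)^{j+1}\succ0$. These matrices freely generate a group $\mathbb F$, since in a reduced word neighboring powers merge only into nonzero powers. Both sides of each relation in (6) become positive definite matrices, because reversal is transposition.

Following Mihailova, consider the subgroup of pairs in $\mathbb F\times\mathbb F$ whose components are equal in $\hat{\mathcal G}$. It is generated by the pairs $(s_j,s_j)$ and the pairs $(p,q)$ for the relations $p=q$ in (6). Indeed, these generate the diagonal and all conjugates of $(pq^{-1},1)$.

List these generators and their inverses as block-diagonal $4\times4$ matrices $V_1,\dots,V_{2d-1}$, padding the list with the identity if needed. Put $V_0=I$. All these matrices are positive definite. The symmetric matrix
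$$V=\operatorname{diag}(\mathsf ws_0\mathsf w^{\rm rev},\,s_0)$$
is a product of the $V_g$ exactly when $\mathsf w=1$ in $\mathcal G$.

**Step 2: the $V_g$ as moments.** We construct rational matrices $X\succ0$ and $U$ such that $U^\top X^gU$ is a positive multiple of $V_g$ for $0\le g<2d$.

Set $S_0=I$ and $S_g=t_gV_g$. Choose positive integers $t_1,t_2,\dots$ successively so that the block Hankel matrices
$$\mathsf H_0=(S_{j+l})_{j,l=0}^{d-1},\qquad\mathsf H_1=(S_{j+l+1})_{j,l=0}^{d-1}$$
are positive definite. Schur complements show that this is possible. Each $S_g$ is the last diagonal block of a leading submatrix of $\mathsf H_0$ or $\mathsf H_1$, whose other blocks have smaller indices.

The matrix $\mathsf Z=\mathsf H_0^{-1}\mathsf H_1$ is self-adjoint for the inner product $\mathsf H_0$. If $I_j$ is the $j$th block column of the identity, then $\mathsf ZI_j=I_{j+1}$ for $j<d-1$. Hence $I_0^\top\mathsf H_0\mathsf Z^gI_0=S_g$ for $g<2d$.

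Write $\mathsf H_0=\mathsf C^\top\mathsf C$ with $\mathsf C$ rational, and take
$$U=\mathsf CI_0,\qquad X=\mathsf C\mathsf H_0^{-1}\mathsf H_1\mathsf H_0^{-1}\mathsf C^\top+\big(I-\mathsf C\mathsf H_0^{-1}\mathsf C^\top\big).$$
Then $X\succ0$ and $X\mathsf C=\mathsf C\mathsf Z$, so $U^\top X^gU=S_g$ for $g<2d$.

**Step 3: products of moments as graph series.** List the vertices labeled $0$ first, and let
$$W=\begin{bmatrix}0&B\\B^\top&Y\end{bmatrix},\qquad b=\begin{bmatrix}0\\B^\top\tilde b\end{bmatrix},\qquad c=\begin{bmatrix}0\\B^\top\tilde c\end{bmatrix},$$
with $Y$ symmetric. On an admissible word, the series equals
$$\tilde b^\top\prod_{j=0}^{n+1}\big(BY^{l_j-1}B^\top\big)\,\tilde c.\tag{7}$$

Given any rational $X\succ0$, $U$, $p$ and $q$, choose $BB^\top=X$ and $Y=B^\top X^{-1}UU^\top X^{-1}B$. For $l_j=1,2,3$, the factor in (7) is respectively $X$, $UU^\top$ and $UU^\top X^{-1}UU^\top$. The last matrix has the same range as $U$, so we can choose rational $\tilde b,\tilde c$ that it maps to $Up,Uq$. On a rigid word of index $(g_0,\dots,g_m)$, the series then equals
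$$p^\top(U^\top X^{g_0}U)\cdots(U^\top X^{g_m}U)\,q.\tag{8}$$

**Step 4: the tests.** We need four kinds of series.

- Take a path labeled $1110111$, and attach to its middle vertex a vertex labeled $1$ with a loop. Let $G_0(\omega)$ count the walks from one end of the path to the other that read $\omega$. Then $G_0\ge0$. It vanishes outside the admissible words and is positive on rigid words.

- Use (7) with $B=(1,1)$, and with $Y=\operatorname{diag}(1,3)$ or $Y=2I$. This gives the series
$$H_1=16\prod_j(1+3^{l_j-1})-25\prod_j2^{l_j}.$$
The ratio $(1+3^{l-1})/2^l$ equals $1$ for $l=1,2$, equals $5/4$ for $l=3$, and increases strictly afterwards. So an admissible word has $H_1=0$ exactly when it is rigid.

- In (8), let $X$ be $3I$ plus the adjacency matrix of a path, let $U$ be the unit vector of an endpoint, and let $p=q=1$. Paths with $d$ and $d+1$ vertices give equal positive moments for $g<2d$. For $g\ge2d$, the longer path gives a strictly larger moment. The difference $H_2$ of the two series thus vanishes on a rigid word exactly when all $g_j<2d$.

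- Take $X,U$ from Step 2. The requirement that $\big(\prod_jU^\top X^{g_j}U\big)V^{-1}$ be a scalar matrix consists of fifteen linear equations. By (8), they are expressed on rigid words by series $H_3,\dots,H_{17}$. If all $g_j<2d$, they hold exactly when $V_{g_0}\cdots V_{g_m}=V$. This is because the only scalar matrix in the free group $\mathbb F\subset SL_2(\mathbb Z)$ is $I$.

Make the $H_j$ integer-valued, and set
$$G=G_0\Big(2\sum_{j=1}^{17}H_j^2-1\Big).$$
Its vertex set does not depend on $\mathsf w$. It is negative exactly on the rigid words with all $g_j<2d$ and $V_{g_0}\cdots V_{g_m}=V$. This set of words is closed under reversal, since $V$ and the $V_g$ are symmetric. By Step 1, it is nonempty exactly when $\mathsf w=1$ in $\mathcal G$. ∎

### Reversible links

**Lemma 3.** *Fix a plant satisfying Assumption 1. From each series $G$ of Lemma 2 one can compute a rational pair of links as in Theorem 1(B) that satisfies Assumption 2. The pair is exposed in case (α) and schedulable in case (β).*

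*Proof.* **Step 1: construction.** Write $G=G_{bc}$, and modify the representation in three ways.

First, add a separate component with one vertex of each label. On it, set $b=0$ and set all entries of $W$ and $c$ to an integer $K$ that exceeds the norms of the original $W$ and $c$. This preserves $G_{bc}$ and adds $K^{|\omega|+1}$ to $G_{cc}$. Thus $G_{cc}\ge0$.

Second, double every vertex. With $\mathbf d=(1,-1)^\top$, replace $W,b,c$ by $W\otimes\frac12\mathbf d\mathbf d^\top$, $b\otimes\mathbf d$ and $c\otimes\mathbf d$. This multiplies both series by two. Now $b$, $c$ and the range of $W$ lie in the space $\mathbb V$ of vectors that sum to zero on each label class.

Third, add isolated vertices labeled $1$, with $b=c=0$, until the fraction $\kappa$ of vertices labeled $1$ satisfies $2a(1-\kappa)<1$. The total number $N$ of vertices depends only on the plant.

Define
$$E=\tfrac1N\mathbf 1\mathbf 1^\top,\qquad E^\perp=I-E,\qquad\phi=\Pi_1\mathbf 1-\kappa\mathbf 1,\qquad\hat W=W+\phi c^\top+c\phi^\top.$$
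Then $\mathbf 1^\perp$ is the orthogonal sum of $\mathbb V$ and $\mathbb R\phi$, and $\hat W\mathbf 1=0$. For a small rational $\varepsilon>0$, put
$$\begin{aligned}
\theta&=1-\varepsilon^2N\,b^\top(I-\varepsilon\hat W)^{-1}b,\\
\Theta_\pm&=\theta E\pm\varepsilon(\mathbf 1b^\top+b\mathbf 1^\top)+\varepsilon\hat W,\\
h_\pm&=\mathbf 1\pm\varepsilon N(I-\varepsilon\hat W)^{-1}b,\\
P_\pm&=\operatorname{diag}(h_\pm)^{-1}\,\Theta_\pm\operatorname{diag}(h_\pm).
\end{aligned}$$
Substitution shows that $\Theta_\pm h_\pm=h_\pm$.

As $\varepsilon\to0$, we have $\Theta_\pm\to E$ and $h_\pm\to\mathbf 1$. Choose $\varepsilon$ so that $\Theta_\pm$ and $h_\pm$ are positive, and every row of $P_-$ gives mass less than $2(1-\kappa)$ to label $0$. Then $P_\pm$ are positive rational TPMs. Since $\Theta_\pm$ is symmetric, $P_\pm$ is reversible, with stationary weights proportional to the squared entries of $h_\pm$.

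Give $P_+$ to the eavesdropper and $P_-$ to the user, and let the reception probability of a mode be its label. Assumption 2 holds because $\rho(\Pi_0P_-)=\rho(P_-\Pi_0)<2(1-\kappa)$.

Write $\langle M\rangle=\mathbf 1^\top M\mathbf 1/N$ and
$$Z_\pm(\omega)=\langle\Pi_{\omega_1}\Theta_\pm\Pi_{\omega_2}\cdots\Theta_\pm\Pi_{\omega_n}\rangle.\tag{9}$$
The stationary arrival law $\mu_\pm$ is given by the same product, with $h_\pm/\|h_\pm\|$ at both ends in place of $\mathbf 1/\sqrt N$. In particular, $\mu_\pm\asymp Z_\pm$.

**Step 2: a formula for the difference.** Let $\hat\Pi_\beta=E^\perp\Pi_\beta E^\perp$. For a word $\zeta$ of length $l$, define
$$\hat G(\zeta)=b^\top\hat\Pi_{\zeta_1}\hat W\cdots\hat\Pi_{\zeta_l}\hat W\phi,$$
which is zero for the empty word.

The operator $\hat\Pi_\beta$ equals $\Pi_\beta$ on $\mathbb V$, and it multiplies $\phi$ by $\kappa$ or $1-\kappa$. Moreover, $\hat W\phi=\|\phi\|^2c$, and $\hat Wq=Wq+(c^\top q)\phi$ for $q\in\mathbb V$. Expanding from the right expresses $\hat G(\zeta)$ as a sum of positive multiples of
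$$G_{bc}(\zeta^{(0)})\,G_{cc}(\zeta^{(1)})\cdots G_{cc}(\zeta^{(m)}).$$
The sum runs over factorizations $\zeta=\zeta^{(0)}\beta_1\zeta^{(1)}\cdots\beta_m\zeta^{(m)}$ into nonempty words separated by single letters. Since $G_{cc}\ge0$, we obtain:

(P) $\hat G(\zeta)$ is a nonnegative combination of the values of $G$ on the nonempty prefixes of $\zeta$. For nonempty $\zeta$, the coefficient of $G(\zeta)$ is positive.

Now insert $I=E+E^\perp$ between consecutive factors of (9). Because $\langle MEM'\rangle=\langle M\rangle\langle M'\rangle$, this gives a sum over partitions of the $2n-1$ factors into intervals. Each partition contributes the product of the weights of its intervals. An interval with factors $M_1,\dots,M_m$ has weight $\langle M_1E^\perp M_2\cdots E^\perp M_m\rangle$. We have
$$\langle\Theta_\pm\rangle=\theta,\qquad E^\perp\Theta_\pm E^\perp=\varepsilon\hat W,\qquad E^\perp\Theta_\pm\mathbf 1=\pm\varepsilon Nb,\qquad E^\perp\Pi_\beta\mathbf 1=\chi(\beta)\phi.$$

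If the two end factors of an interval are both projections, or both $\Theta_\pm$, its weight does not depend on the sign. The interval that starts just after $\Pi_{\omega_j}$ and ends with $\Pi_{\omega_t}$ has weight
$$\pm\varepsilon^{t-j}\chi(\omega_t)\,\hat G(\omega_{j+1}\cdots\omega_{t-1}).$$
Intervals of the remaining type are handled by transposition. Telescoping the difference of the products for each partition, and then summing over partitions, gives
$$\begin{aligned}Z_+(\omega)-Z_-(\omega)=2\sum_{j<t}\varepsilon^{t-j}\Big[&\chi(\omega_t)\,\hat G(\omega_{j+1}\cdots\omega_{t-1})\,\Phi_{jt}(\omega)\\&+\chi(\omega_j)\,\hat G(\omega_{t-1}\cdots\omega_{j+1})\,\Psi_{jt}(\omega)\Big].\end{aligned}\tag{10}$$
Here, with empty products equal to $I$,
$$\begin{aligned}
\Phi_{jt}&=Z_+(\omega_1\cdots\omega_j)\,\langle\Theta_-\Pi_{\omega_{t+1}}\cdots\Theta_-\Pi_{\omega_n}\rangle,\\
\Psi_{jt}&=\langle\Pi_{\omega_1}\Theta_+\cdots\Pi_{\omega_{j-1}}\Theta_+\rangle\,Z_-(\omega_t\cdots\omega_n).
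\end{aligned}$$
Both are positive. The first does not depend on $\omega_t$, and the second does not depend on $\omega_j$.

**Step 3: case (α).** By (P), $\hat G\ge0$. Multiply (10) by an increasing function of $\omega$, and sum over $\omega$. In each term, sum first over the letter inside $\chi$. The result is nonnegative, and it is zero for a constant function. So $Z_+$ and $Z_-$ have the same total mass, and after normalization $Z_+$ dominates $Z_-$.

Apply this to the middle $n$ letters of words of length $n+2m$. By the Perron–Frobenius theorem, $\Theta_\pm^m\to h_\pm h_\pm^\top/\|h_\pm\|^2$. The normalized marginals therefore converge to $\mu_\pm$, and $\mu_+$ dominates $\mu_-$.

The eavesdropper reads its arrival word from its modes. It draws a smaller word from Strassen's coupling and deletes the extra packets. It then draws the user's modes from their conditional law given the smaller word. The pair is exposed.

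**Step 4: case (β).** Put $\sigma_*=1\,\overline{\omega_*}\,1$ and $\sigma=\sigma_*^n1^l$. A word $\omega$ misses $\sigma$ exactly when $\omega\le(0\omega_*0)^n0^l$.

Every admissible factor of such a word equals $\omega_*$. Indeed, the factor contains no $00$, so it lies within one copy of $\omega_*$. Its two end runs must occupy the only two occurrences of $111$ in that copy. Every other $1$ of $\omega_*$ is adjacent to a $0$, so none can be lowered without creating $00$.

Admissibility is preserved by reversal. Hence $G\le0$ on all factors of $\omega$ and on their reversals. By (P), the same holds for $\hat G$, and $\hat G(\omega_*)<0$.

Let $Z_\pm[\sigma]$ be the sum of $Z_\pm$ over the words that miss $\sigma$, and sum (10) over these words. If the letter inside $\chi$ lies on a zero of $\sigma$, its two values cancel. Otherwise that letter is $0$, so $\chi=-1$ and the term is nonnegative. Thus
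$$Z_+[\sigma_*^n1^l]\ge Z_-[\sigma_*^n1^l]\qquad(n+l\ge1).\tag{11}$$

For $m=1,\dots,n$, retain only the terms of the first type in which $j,t$ are the first and last slots of the $m$th copy of $\sigma_*$, and the word between them is $\omega_*$. Their sum is
$$2\varepsilon^{|\omega_*|+1}\,|\hat G(\omega_*)|\;Z_+[\sigma_*^{m-1}1]\;\Omega_m,\qquad\Omega_m=\big\langle\Theta_-\Pi_0^{\sigma_{t+1}}\cdots\Theta_-\Pi_0^{\sigma_{|\sigma|}}\big\rangle.$$

In the matrix product for $Z_-[\sigma]$, the factors after slot $j$ and up to slot $t$ form a fixed nonnegative matrix. It is at most $CE$ for a constant $C$, and so
$$Z_-[\sigma]\le C\,Z_-[\sigma_*^{m-1}1]\,\Omega_m.$$
Together with (11), this shows that each of the $n$ retained sums is at least $\delta Z_-[\sigma]$, with $\delta>0$ independent of $m,n,l$. Therefore
$$Z_+[\sigma]\ge(1+n\delta)\,Z_-[\sigma]>0.$$

Since $\mu_\pm\asymp Z_\pm$, the ratio $f_e(\sigma_*^n1^l)/f_u(\sigma_*^n1^l)$ tends to infinity with $n$, uniformly in $l$. By Lemma 1, the pair is schedulable. ∎

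## References

[1] A. Impicciatore, A. Tsiamis, Y. Zacchia Lun, A. D'Innocenzo, and G. J. Pappas, "Secure state estimation over Markov wireless communication channels," arXiv:2209.05146, 2022.

[2] A. Tsiamis, K. Gatsis, and G. J. Pappas, "State estimation with secrecy against eavesdroppers," *IFAC World Congress*, 2017, arXiv:1612.04942.

[3] A. Tsiamis, K. Gatsis, and G. J. Pappas, "State-secrecy codes for networked linear systems," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[4] A. S. Leong, D. E. Quevedo, D. Dolz, and S. Dey, "Transmission scheduling for remote state estimation over packet dropping links in the presence of an eavesdropper," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[5] J. M. Kennedy, J. J. Ford, D. E. Quevedo, and F. Dressler, "Innovation-based remote state estimation secrecy with no acknowledgments," arXiv:2212.08234.

[6] M. Wiese, T. J. Oechtering, K. H. Johansson, P. Papadimitratos, H. Sandberg, and M. Skoglund, "Secure estimation and zero-error secrecy capacity," arXiv:1612.05552.

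[7] W. Liu, D. E. Quevedo, Y. Li, K. H. Johansson, and B. Vucetic, "Remote state estimation with smart sensors over Markov fading channels," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[8] P.-H. Lin, E. A. Jorswieck, R. F. Schaefer, M. Mittelbach, and C. R. Janda, "On stochastic orders and fast fading multiuser channels with statistical CSIT," arXiv:1712.03692.

[9] T. M. Liggett and J. E. Steif, "Stochastic domination: the contact process, Ising models and FKG measures," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 42, 2006.

[10] E. I. Broman, "Stochastic domination for a hidden Markov chain with applications to the contact process in a randomly evolving environment," arXiv:0711.3597.

[11] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Systems & Control Letters*, vol. 41, 2000.

[12] D. Chistikov, S. Kiefer, A. S. Murawski, and D. Purser, "The big-O problem," *Logical Methods in Computer Science*, 2022, arXiv:2007.07694.

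[13] N. Fijalkow, S. Kiefer, and M. Shirmohammadi, "Trace refinement in labelled Markov decision processes," arXiv:1510.09102.

[14] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Communications*, vol. 9, 2018.

[15] T. Neary, "Undecidability in binary tag systems and the Post correspondence problem for five pairs of words," *STACS*, 2015, pp. 649–661.

[16] G. Rote, "Probabilistic finite automaton emptiness is undecidable," arXiv preprint, 2024.

[17] P. Turakainen, "Generalized automata and stochastic languages," *Proc. Amer. Math. Soc.*, vol. 21, 1969.

[18] R. C. Lyndon and P. E. Schupp, *Combinatorial Group Theory*. Springer, 1977.

[19] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.

[20] M. R. Bloch and J. N. Laneman, "Strong secrecy from channel resolvability," *IEEE Trans. Inf. Theory*, vol. 59, 2013.
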